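# The price of unknown attack costs in sequential hypothesis testing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the sequential testing game of Cao, Zhang, and Zou (2022), an adversary pays to choose the distributions under two hypotheses, and the equilibrium test is computed from the adversary's cost functions. We ask what a defender can secure without knowing those functions. We treat memoryless attacks from compact classes in an exponential family, let the error probabilities vanish, and allow lotteries over tests. The loss is measured by a factor $\Pi$, which agrees within a factor of four with the worst-case loss relative to equilibrium.

For Gaussian mean attacks in any dimension, $\Pi$ is at most a universal constant times one plus a Shannon capacity. The channel has the available means as inputs and the distance between the two classes as its noise level. A lower bound of the same form holds for log-concave inputs that stay within the noise level of both classes. The bounds match up to universal constants when the classes are orthogonal translates of an ellipsoid or a box. They extend to other families, with a factor that compares the Kullback-Leibler divergence with a squared Euclidean distance.

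In particular, the worst case over $n$ Gaussian mean attacks is of order $\log n$. For two balls of means with radius $R$ and gap $\epsilon$ in dimension $k\ge2$, the order is $1+k\log(1+R/(k\epsilon))$. For ordered classes in a one-parameter family $\Pi\le3$, and the sharp bound for a Gaussian mean is $5/2$.

**KEYWORDS** Channel capacity; competitive minimax; Nash equilibrium; SPRT; stochastic localization

**SUBJECT CLASSIFICATIONS** 62L10; 62C20; 91A05; 94A15

## 1. INTRODUCTION

The operator of a sensor network can often say which manipulations of its measurements are physically possible. It can rarely say what each of them costs an intruder. That depends on the intruder's equipment, access, and goals, and it changes from one intruder to the next. A detector tuned to a wrong guess about these costs is tuned to an attack that will not occur.

Cao, Zhang, and Zou (2022), extending Zhang and Zou (2020), modeled sequential detection under attack as a non-zero-sum game. The adversary chooses a null distribution $p\in\mathcal P$ and an alternative $q\in\mathcal Q$ at costs $c_0(p)$ and $c_1(q)$. The defender is paid in error exponents per expected sample. When a certain fixed point exists, a sequential probability ratio test (SPRT) is an asymptotic equilibrium strategy and earns Wald's optimal exponents for the pair that is played. Their aim was to find where the cycle of better detectors and better attacks comes to rest. However, the fixed point depends on the costs, and they noted that it may not exist.

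In this article, we look for a single defense that is close to a best response against every attack, and hence close to an equilibrium strategy for all costs at once. Let $\Pi$ be the smallest factor by which such a defense must fall short. We show that $\Pi$ is governed by the capacity of a Gaussian channel built from the two classes. Capacity is familiar as the additive price of universality in source coding. Here it is a multiplicative price, paid on the first-order exponents.

Our question is related to robust sequential testing (Huber 1965; Quang 1985; Fauß, Zoubir, and Poor 2020) and to adversarial testing without costs (Pan, Li, and Tan 2022; Modak et al. 2025). These methods need no cost information, but their benchmark is the hardest attack. Instance-optimal tests (Agrawal, Ram, and Ramdas 2025; Degenne and Serré 2026; Saha and Ramdas 2026) adapt the sample size to the true distribution while imposing one error bound on the whole opposite class. Their benchmark is a divergence from that class, which can be far below the divergence between the two distributions played in equilibrium.

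The closest formulation is the competitive minimax criterion of Feder and Merhav (2002), which asks what fraction of the optimal exponent one fixed-sample test can attain at every pair of distributions. Levitan and Merhav (2002) studied a Neyman-Pearson version. Li and Wang (2024) extended it to sequential sampling under a common bound on the expected sample sizes. In the present game, both sample sizes and both error probabilities may vary with the attack, and all four must be designed together. We know of no earlier estimate of the resulting loss.

Our contributions are the following. (i) We construct a mixed strategy, independent of the costs, whose loss is bounded by a channel capacity. (ii) We prove a lower bound, valid for all strategies, in terms of the mutual information of log-concave inputs. Both bounds have universal constants for Gaussian means, and carry an explicit distortion factor for other exponential families. (iii) We find the order of $\Pi$ for Gaussian attacks with ellipsoidal nuisance sets and with bounded energy, and its worst-case order for finite menus. For bounded-energy attacks in a fixed dimension of at least three, mixing reduces the loss from order $R/\epsilon$ to order $\log(R/\epsilon)$. (iv) We show that the loss is at most 3 for ordered one-parameter classes, which include the Gaussian and Bernoulli examples of Cao, Zhang, and Zou (2022).

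### 1.1. Article Organization

Section 2 defines the game and the factor $\Pi$. Section 3 collects facts on product kernels and Gaussian channels. Section 4 states and proves the main theorem and relates $\Pi$ to equilibrium utilities. Section 5 applies the theorem to four attack models, and Section 6 discusses what remains open. The longer proofs for the examples are in the Appendix.

## 2. PROBLEM FORMULATION

Let $p_\theta(x)=\exp\{\langle\theta,t(x)\rangle-\psi(\theta)\}$ be a minimal exponential family. The classes $\mathcal P$ and $\mathcal Q$ correspond to disjoint nonempty compact sets $\Theta_0,\Theta_1$ in the interior of the natural parameter space. The adversary chooses $\kappa=(p,q)\in\mathcal P\times\mathcal Q$. The observations $X_1,X_2,\ldots$ are i.i.d. with density $p$ under $\mathcal H_0$ and $q$ under $\mathcal H_1$.

A test consists of a stopping time $T\ge1$, with finite mean under every member of $\mathcal P\cup\mathcal Q$, and a decision $d\in\{0,1\}$. Its error probabilities are $\alpha(p)=\mathbf P_p(d=1)$ and $\beta(q)=\mathbf P_q(d=0)$.

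A *pure strategy* $\delta$ is a sequence of tests $(T_m,d_m)$ such that $\alpha_m(p)\to0$ and $\beta_m(q)\to0$ for every $p$ and $q$. For a weight $\gamma>0$ and nonnegative costs $c_0,c_1$, the utilities are

$$u_D(\delta,\kappa)=\liminf_{m\to\infty}\left\{\gamma\frac{|\log\beta_m(q)|}{\mathbf E_p[T_m]}+\frac{|\log\alpha_m(p)|}{\mathbf E_q[T_m]}\right\},\tag{2.1}$$

$$u_A(\delta,\kappa)=-c_0(p)-c_1(q)-u_D(\delta,\kappa).\tag{2.2}$$

The errors in (2.1) are those incurred under the attack that is played. Cao, Zhang, and Zou (2022) evaluate the SPRT in the same way, by matching its thresholds to the errors under that attack.

A *mixed strategy* $\sigma$ is a lottery over finitely many pure strategies, drawn before sampling. Its utilities are the corresponding averages of (2.1) and (2.2).

Write $K_0(p,q)=KL(p\|q)$, $K_1(p,q)=KL(q\|p)$, and

$$J(\kappa)=\gamma K_0(p,q)+K_1(p,q).$$

By Lemma 4.1 below, $J(\kappa)$ is the largest utility available against $\kappa$. It is therefore the defender's utility in any pure Nash equilibrium in which $\kappa$ is played.

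**Definition 2.1.** *The price of unknown costs is*

$$\Pi=\inf_\sigma\ \sup_\kappa\ \frac{J(\kappa)}{u_D(\sigma,\kappa)}.\tag{2.3}$$

*The same infimum over pure strategies is denoted by $\Pi_{\rm pure}$.*

Suppose that $\sigma$ nearly attains (2.3). Whatever the costs are and however the adversary responds, the defender then cannot gain much more than a factor $\Pi$ by changing its test. Proposition 4.1 gives the direct comparison with equilibrium utilities.

Logarithms are natural. We write $A\asymp B$ when $A/B$ lies between two positive universal constants.

## 3. PRELIMINARIES

This section introduces the two objects that the main theorem connects.

### 3.1. Product Minorants

Let $K(x,y)$ be a positive function on a product of two sets. A *minorant* of $K$ is a product $a(x)b(y)\le K(x,y)$ with $a,b\ge0$. Define

$$\chi(K)=\inf\Big\{\sum_i w_i:\ w_i\ge0,\ \ \sum_i w_i\,a_i(x)b_i(y)\ge K(x,y)\ \text{ for all }x,y\Big\},$$

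where the sums are finite and each $a_ib_i$ is a minorant. This is a weighted form of the fractional cover number of Karchmer, Kushilevitz, and Nisan (1995). Clearly $\chi\ge1$. The following properties are immediate.

- **(K1)** Restricting the variables, or composing each of them with a map, does not increase $\chi$.
- **(K2)** Multiplying $K$ by a positive product $f(x)g(y)$ does not change $\chi$.
- **(K3)** If $K\le K'\le LK$, then $\chi(K)/L\le\chi(K')\le L\chi(K)$.

Suppose that the two sets are compact and $K$ is Lipschitz, as is the case for $K_0$ and $K_1$. Given a nonzero minorant, rescale its factors so that $\sup a=1$. Given a zero minorant, start from $a=1$. Replace $b$ by $\inf_xK(x,\cdot)/a(x)$, and then replace $a$ by $\inf_yK(\cdot,y)/b(y)$.

The result is a minorant that dominates the original one. Its factors have bounded Lipschitz logarithms, with bounds depending only on $K$. We call minorants obeying these bounds *regular*. By the Arzelà-Ascoli theorem, they form a compact set under uniform convergence.

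### 3.2. The Gaussian Channel

For a compactly supported law $\pi$ on $\mathbb R^k$, let $I(\pi,\epsilon)$ be the mutual information between $\xi\sim\pi$ and $\xi+\epsilon g$, where $g$ is an independent standard normal vector. The capacity of a compact set $S$ is

$$\operatorname{Cap}(S,\epsilon)=\sup\{I(\pi,\epsilon):\ \pi(S)=1\}.$$

The maximum entropy property of the normal law gives

$$I(\pi,\epsilon)\le\frac12\sum_i\log\big(1+\mathbf E[\xi_i^2]/\epsilon^2\big).\tag{3.1}$$

If $\pi$ is uniform on $\prod_i[-x_i,x_i]$, the entropy power inequality gives

$$I(\pi,\epsilon)\ge\frac12\sum_i\log\Big(1+\frac{x_i^2}{5\epsilon^2}\Big)\ge\frac1{10}\sum_i\log\Big(1+\frac{x_i^2}{\epsilon^2}\Big).\tag{3.2}$$

See Cover and Thomas (2006) for both tools.

Now observe $Y_t=t\xi+W_t$, where $W$ is an independent standard Brownian motion. The posterior law of $\xi$ is

$$\pi_t(dx)\propto\exp\{\langle Y_t,x\rangle-t\|x\|^2/2\}\,\pi(dx).$$

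This is a stochastic localization process (Eldan 2013), in the form described by El Alaoui and Montanari (2022). For a Borel set $A$ with $\pi(A)>0$, the process $\pi_t(A)$ is a strictly positive continuous martingale.

Define a measure on pairs of points by

$$\mu=\int_0^{1/\epsilon^2}\mathbf E[\pi_t\otimes\pi_t]\,dt.$$

Guo, Shamai, and Verdú (2005) proved that $I(\pi,\epsilon)=\frac12\int_0^{1/\epsilon^2}\mathbf E\|\xi-\mathbf E[\xi\mid Y_t]\|^2dt$. Hence

$$\int d\mu=\epsilon^{-2},\qquad\int\|x-y\|^2\,d\mu=4I(\pi,\epsilon).\tag{3.3}$$

We call $\pi$ *log-concave* if it has a log-concave density on an affine subspace. In that case, for all Borel sets $A$ and $B$,

$$\pi_t(A)\,\pi_t(B)\le\exp\{-t\operatorname{dist}(A,B)^2/4\}.\tag{3.4}$$

Indeed, the density $f$ of $\pi_t$ satisfies $f((x+y)/2)\ge e^{t\|x-y\|^2/8}\sqrt{f(x)f(y)}$. The Prékopa-Leindler inequality applied to $f\mathbf 1_A$ and $f\mathbf 1_B$ then gives (3.4), as in Maurey (1991).

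## 4. CAPACITY BOUNDS ON THE PRICE OF UNKNOWN COSTS

Let $\phi:\mathcal P\cup\mathcal Q\to\mathbb R^k$ be continuous, and suppose that for some $\Lambda\ge1$,

$$\|\phi(p)-\phi(q)\|^2\le K_i(p,q)\le\Lambda\|\phi(p)-\phi(q)\|^2,\qquad p\in\mathcal P,\ q\in\mathcal Q,\ i=0,1.\tag{4.1}$$

By compactness, a multiple of the natural parameter satisfies (4.1) for some $\Lambda$. Two cases give explicit values.

- For $\mathcal N(\theta,I_k)$, the map $\phi=\theta/\sqrt2$ gives $\Lambda=1$.
- On a finite alphabet with $|\log(p/q)|\le L$, the map $\phi(p)=\sqrt p$ gives $\Lambda=2+L$, whatever the alphabet size (Birgé and Massart 1998).

Put $S_0=\phi(\mathcal P)$, $S_1=\phi(\mathcal Q)$, and $S=S_0\cup S_1$.

**Theorem 4.1.** *There are universal constants $C_1,C_2$ such that the following statements hold in the setting of Section 2, under (4.1), for every $\gamma>0$.*

*(a) With $\epsilon=\operatorname{dist}(S_0,S_1)$,*

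$$\Pi\le C_1\Lambda\,\{1+\operatorname{Cap}(S,\epsilon)\}.\tag{4.2}$$

*(b) Let $\epsilon>0$ be arbitrary. If $\pi$ is log-concave and every point of its support is within distance $\epsilon$ of both $S_0$ and $S_1$, then*

$$\Pi\ge\frac{1+I(\pi,\epsilon)}{C_2\Lambda}.\tag{4.3}$$

The proof rests on three lemmas. The first identifies the utilities that a pure strategy can attain. It combines Wald's (1945) lower bound with mixture likelihood ratios (Robbins 1970), using thresholds that depend on the distribution being rejected, as in Levitan and Merhav (2002).

**Lemma 4.1.** *(a) For any minorants $a_0b_0$ of $K_0$ and $a_1b_1$ of $K_1$, some pure strategy satisfies*

$$u_D(\delta,\kappa)\ge\gamma a_0(p)b_0(q)+a_1(p)b_1(q)\quad\text{for all }\kappa.$$

*(b) For every pure strategy, there are regular minorants of $K_0$ and $K_1$ for which the reverse inequality holds for all $\kappa$.*

*Proof.* (a) We may take the minorants to be regular. Let $\nu$ be a prior with full support on $\Theta_0\cup\Theta_1$. For a density $r$, put

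$$L_n(r)=\log\int\prod_{i=1}^n\frac{p_\theta(X_i)}{r(X_i)}\,\nu(d\theta).$$

The $m$th test stops at the first $n$ at which one of the following holds, giving priority to the first:

- $L_n(q)\ge mb_0(q)$ for all $q\in\mathcal Q$, in which case $d=0$;
- $L_n(p)\ge ma_1(p)$ for all $p\in\mathcal P$, in which case $d=1$.

Under $r$, the process $e^{L_n(r)}$ is a martingale with mean one. Ville's inequality gives $\beta_m(q)\le e^{-mb_0(q)}$ and $\alpha_m(p)\le e^{-ma_1(p)}$.

Fix $p=p_\theta$ and a small $\eta>0$. Suppose that $n^{-1}\sum_{i\le n}t(X_i)$ is within $\eta$ of $\nabla\psi(\theta)$. Restricting the mixture to the $\eta$-ball around $\theta$ gives, for all $q$,

$$L_n(q)\ge n\{K_0(p,q)-C\eta\}+\log\nu\{\theta':\|\theta'-\theta\|\le\eta\},$$

where $C$ depends only on the classes. The probability that the supposition fails is exponentially small in $n$. Therefore

$$\mathbf E_p[T_m]\le m\max_q\frac{b_0(q)}{K_0(p,q)-C\eta}+O(1).$$

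Letting $m\to\infty$ and then $\eta\to0$ gives $\limsup\mathbf E_p[T_m]/m\le1/a_0(p)$. Likewise, $\limsup\mathbf E_q[T_m]/m\le1/b_1(q)$. This proves (a).

(b) The distributions are mutually absolutely continuous. So if one error probability of a test is zero, the errors of the other type equal one. This happens for only finitely many $m$, which we discard. Wald's bound gives

$$\mathbf E_p[T_m]K_0(p,q)\ge(1-\alpha_m(p))|\log\beta_m(q)|-\log2.$$

Hence the product of

$$\frac{1-\alpha_m(p)}{\mathbf E_p[T_m]}\,\mathbf 1\{\alpha_m(p)\le1/2\}\qquad\text{and}\qquad\big(|\log\beta_m(q)|-\log4\big)_+$$

is a minorant of $K_0$. At each fixed $\kappa$, its ratio to $|\log\beta_m(q)|/\mathbf E_p[T_m]$ tends to one. The second term of (2.1) gives a minorant of $K_1$ in the same way. Enlarge both to regular minorants and pass to a subsequence along which both converge uniformly. The limits have the required property. ∎

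The second lemma supplies the minorants for the upper bound. Choosing a local scale from a random volume level is the measured descent method of Krauthgamer et al. (2005). Random sets whose margin depends on the square root of the local logarithmic volume growth were constructed by Chang, Naor, and Ren (2024) for a wider class of metric spaces. We give a direct Euclidean construction of the version needed here.

**Lemma 4.2.** *Let $F,\Gamma\subset\mathbb R^k$ be finite, with $N=|\Gamma|\ge2$. There is a random subset $Z\subset F$ such that*

$$\mathbf E\big[\operatorname{dist}(x,Z)^2\,\mathbf 1_Z(y)+\mathbf 1_Z(x)\operatorname{dist}(y,Z)^2\big]\ge\frac{\|x-y\|^2}{C_3\log N}\tag{4.4}$$

*for all $x,y\in F$ that are both within distance $\frac3{40}\|x-y\|$ of $\Gamma$. Here $C_3$ is universal, and the distance to the empty set is taken to be zero.*

*Proof.* Let $B(z,r)=\{w\in\Gamma:\|w-z\|\le r\}$ and $V(z,r)=|B(z,r)|$. Draw the following independently: a level $\ell$ with $\log\ell$ uniform on $(0,\log N)$, two uniform variables $U_1,U_2$ on $(0,1)$, and a standard normal vector $g$.

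The function $r_\ell(z)=\min\{r:V(z,r)\ge\ell\}$ is positive and 1-Lipschitz. Let $\tau(z)$ be the largest point of the grid $\{64^{j+U_1}:j\in\mathbb Z\}$ that does not exceed $r_\ell(z)$.

Put $\omega(u)=\exp(u_+^2/144)-1$, a convex nondecreasing function. For $\tau>0$ and nonempty $B\subset\Gamma$, let $M_\tau(B)$ be the unique solution $v$ of

$$\sum_{w\in B}\omega\Big(\frac{\langle g,w\rangle-v}{\tau}\Big)=\ell.\tag{4.5}$$

This solution is nondecreasing in $B$ and in each value $\langle g,w\rangle$. Adding a constant to all these values adds the same constant to it. Define

$$f_\tau(z)=\frac1\tau\int_{4\tau}^{5\tau}M_\tau(B(z,r))\,dr,$$

with $f_\tau(z)=0$ if $B(z,4\tau)$ is empty. Give each $z\in F$ the label

$$\Big(\tau(z),\ \big\lfloor f_{\tau(z)}(z)/\tau(z)+U_2\big\rfloor\Big).$$

Toss an independent fair coin for each label, and let $Z$ consist of the points whose label shows heads.

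*Step 1: the scale.* Fix distinct $x,y$ as in the statement, and put $s=\|x-y\|/40$. The sets $B(x,3s)$ and $B(y,3s)$ are nonempty and disjoint. By symmetry, assume that $V(x,3s)\le V(y,3s)$. Both sets lie in $B(x,43s)$, so

$$H:=\log\frac{V(x,43s)}{V(x,3s)}\ge\log2.$$

Consider the event that $V(x,3s)<\ell\le V(x,43s)$ and that the grid has a point $\tau\in[s,2s]$. Its probability is $H/(6\log N)$. From now on, condition on values of $\ell$ and $U_1$ in this event. If $\|z-x\|\le s$, then $2s<r_\ell(z)\le44s$, and hence $\tau(z)=\tau$.

*Step 2: separation of $x$ and $y$.* Let $e=(x-y)/\|x-y\|$, and replace $g$ by $g+he$ with $h>0$. By the properties of $M_\tau$, the value $f_\tau(x)$ increases by at least $h(\langle e,x\rangle-5\tau)$, and $f_\tau(y)$ increases by at most $h(\langle e,y\rangle+5\tau)$. Since $\|x-y\|\ge20\tau$, their difference increases by at least $10\tau h$.

Given the component of $g$ orthogonal to $e$, the event $|f_\tau(x)-f_\tau(y)|<\tau$ therefore confines $\langle g,e\rangle$ to an interval of length $1/5$. Its probability is below $1/4$. Outside this event, $x$ and $y$ have different labels, whether or not $\tau(y)=\tau$.

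*Step 3: a margin around $x$.* Put $B_1=B(x,3\tau)$ and $B_2=B(x,6\tau)$. Both $\ell/|B_1|$ and $|B_2|/\ell$ are at most $e^H$. Let

$$u_w=\langle g,w-x\rangle/\tau,\qquad v_i=\{M_\tau(B_i)-\langle g,x\rangle\}/\tau.$$

For $w\in B_2$, the variable $u_w$ is centered normal with variance at most 36, so $\mathbf Ee^{u_w^2/144}\le\sqrt2$. For $v\ge0$, we have $\omega(u-v)\le e^{(u^2-v^2)/144}$. Thus (4.5) gives

$$\mathbf E\exp\{(v_2)_+^2/144\}\le1+\ell^{-1}\sum_{w\in B_2}\mathbf Ee^{u_w^2/144}\le1+\sqrt2e^H\le e^{2H}.$$

By Jensen's inequality, $\mathbf Ev_2\le12\sqrt{2H}$.

Next, let $\bar u$ be the average of $u_w$ over $B_1$. Convexity and (4.5) give $\omega(\bar u-v_1)\le e^H$, so $v_1\ge\bar u-12\sqrt{2H}$. Since $\mathbf E\bar u=0$, we obtain

$$\mathbf E[v_2-v_1]\le34\sqrt H.\tag{4.6}$$

Set $\rho=s/(272\sqrt H)\le s$. If $\|z-x\|\le\rho$, then $B(x,r-\rho)\subset B(z,r)\subset B(x,r+\rho)$. Apply $M_\tau$, integrate over $r\in[4\tau,5\tau]$, and cancel the common part of the shifted integrals. This gives

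$$|f_\tau(z)-f_\tau(x)|\le\frac\rho\tau\{M_\tau(B_2)-M_\tau(B_1)\}=\rho(v_2-v_1).$$

Averaging over $U_2$ and using (4.6), the probability that some such $z$ has a label different from that of $x$ is at most $2\rho\,\mathbf E[v_2-v_1]/\tau\le1/4$.

*Step 4: conclusion.* With conditional probability at least $1/2$, every point within $\rho$ of $x$ shares its label and $y$ does not. With a further probability $1/4$, the coins put $y$ in $Z$ and leave $x$ out. The left side of (4.4) is therefore at least

$$\frac{H}{6\log N}\cdot\frac18\cdot\frac{s^2}{272^2H}.$$

The factor $H$ cancels, which proves the lemma. ∎

The third lemma gives the lower bound. By (3.3), the squared distance accumulates mutual information along the localization process. The lemma shows that a minorant accumulates only a constant, however many dimensions and scales are present.

**Lemma 4.3.** *Let $\pi$ be log-concave with compact support, and let $\mu$ be as in Section 3.2. If Borel functions $a,b\ge0$ satisfy $a(x)b(y)\le\|x-y\|^2+\epsilon^2$ for all $x,y$ in the support of $\pi$, then*

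$$\int a(x)b(y)\,d\mu\le700.$$

*Proof.* For integers $i,j$, define subsets of the support by $A_i=\{2^i\le a<2^{i+1}\}$ and $B_j=\{2^j\le b<2^{j+1}\}$. Discard those of $\pi$-measure zero. Put $P^i_t=\pi_t(A_i)$ and $Q^j_t=\pi_t(B_j)$. Then

$$\int ab\,d\mu\le4\sum_{i,j}2^{i+j}\int_0^{1/\epsilon^2}\mathbf E[P^i_tQ^j_t]\,dt.\tag{4.7}$$

Since $\sum_{i,j}P^i_tQ^j_t\le1$, the terms with $2^{i+j}\le2\epsilon^2$ contribute at most 8 to the right side.

Fix any other pair $(i,j)$ and drop the superscripts. We have $\operatorname{dist}(A_i,B_j)^2\ge2^{i+j}-\epsilon^2\ge2^{i+j-1}$. By (3.4),

$$P_tQ_t\le\exp(-t2^{i+j}/8).\tag{4.8}$$

Integration by parts for the bounded continuous martingales $P,Q$ gives

$$\int_0^s\mathbf E[P_tQ_t]\,dt=s\,\mathbf E[P_sQ_s]-\mathbf E\int_0^st\,d\langle P,Q\rangle_t.$$

By (4.8), the first term on the right vanishes as $s\to\infty$. The Kunita-Watanabe inequality gives

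$$|d\langle P,Q\rangle_t|\le\tfrac12(P_tQ_t)^{1/4}\big\{P_t^{-1/2}d\langle P\rangle_t+Q_t^{-1/2}d\langle Q\rangle_t\big\}.$$

Using (4.8) again, the contribution of $(i,j)$ to the right side of (4.7) is at most

$$2\,\mathbf E\int_0^\infty t2^{i+j}e^{-t2^{i+j}/32}\big\{(P^i_t)^{-1/2}d\langle P^i\rangle_t+(Q^j_t)^{-1/2}d\langle Q^j\rangle_t\big\}.\tag{4.9}$$

For $z>0$, we have $ze^{-z/32}\le2\int_{z/2}^ze^{-u/32}du$. Hence the weights $t2^{i+j}e^{-t2^{i+j}/32}$ sum to at most 64 over either index, for every $t$.

Finally, Itô's formula for $(P^i_t)^{3/2}$ and the bound $P^i_t\le1$ give

$$\mathbf E\int_0^\infty(P^i_t)^{-1/2}d\langle P^i\rangle_t\le\frac83\sup_t\mathbf E[(P^i_t)^{3/2}]\le\frac83\pi(A_i).$$

The same holds for $Q^j$, and each of the families $(A_i)$ and $(B_j)$ is disjoint. The sum of (4.9) over all pairs is thus at most $2\cdot64\cdot16/3<683$. Adding 8 completes the proof. ∎

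*Proof of Theorem 4.1.* Let $D(x,y)=\|x-y\|^2$ on $S_0\times S_1$. By (K1), composing $D$ with $\phi$ leaves $\chi(D)$ unchanged. We first show that

$$\chi(D)/\Lambda\le\Pi\le\Lambda\chi(D).\tag{4.10}$$

Take minorants of $D$ whose weights $w_i$ are admissible in the definition of $\chi(D)$, and put $w=\sum_iw_i$. Each is a minorant of both $K_0$ and $K_1$. Use the corresponding strategies of Lemma 4.1(a) with probabilities $w_i/w$. The utility is at least $(1+\gamma)D/w\ge J/(\Lambda w)$.

Conversely, suppose that $u_D(\sigma,\cdot)\ge J/w$. By Lemma 4.1(b), the function $u_D(\sigma,\cdot)/(1+\gamma)$ is dominated by a convex combination of minorants of $\Lambda D$. This function is at least $D/w$, so $\chi(D)\le\Lambda w$. This proves (4.10).

(a) Choose finite $\epsilon/4$-nets $F_i\subset S_i$. Moving both arguments to their nearest net points multiplies their distance by a factor in $[1/2,3/2]$. By (K1) and (K3), $\chi(D)\le9\chi(D|_{F_0\times F_1})$.

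Put $M=\lceil\exp\{2\operatorname{Cap}(S,\epsilon)+2\}\rceil$ and $r=\epsilon\sqrt{8\log M}$. We use the standard packing argument (compare Yang and Barron 1999). If $S$ had $M$ points at mutual distances above $r$, nearest-point decoding would fail with probability at most $\frac12Me^{-r^2/(8\epsilon^2)}=\frac12$. Fano's inequality would then give

$$\operatorname{Cap}(S,\epsilon)\ge\tfrac12\log M-\log2,$$

contrary to the choice of $M$. Hence $S$ has an $r$-net $\Gamma$ with $2\le|\Gamma|\le M$.

Apply Lemma 4.2 with $F=F_0\cup F_1$. The set $Z$ takes finitely many values. For each value, both $\operatorname{dist}(x,Z)^2\mathbf 1_Z(y)$ and $\mathbf 1_Z(x)\operatorname{dist}(y,Z)^2$ are minorants of $D$ on $F_0\times F_1$. By (4.4), these minorants cover all pairs with $\|x-y\|\ge14r$, using total weight at most $2C_3\log M$.

The constant minorant $\epsilon^2$ covers the remaining pairs with weight $196r^2/\epsilon^2=1568\log M$. Thus $\chi(D)$ is at most a universal multiple of $\log M$, and (4.2) follows.

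(b) Let $h_0,h_1$ be Borel nearest-point maps into $S_0,S_1$. For $x,y$ in the support of $\pi$,

$$\tfrac12\|x-y\|^2-4\epsilon^2\le D(h_0(x),h_1(y))\le5\big(\|x-y\|^2+\epsilon^2\big).\tag{4.11}$$

Take any cover of $D$ with total weight $w$. We may assume that its minorants are regular, and hence Borel. Compose them with $h_0,h_1$ and integrate against $\mu$.

By Lemma 4.3 and the upper bound in (4.11), each minorant has integral at most 3500. By (3.3) and the lower bound in (4.11), the integral of $D(h_0,h_1)$ is at least $2I(\pi,\epsilon)-4$. Therefore $2I(\pi,\epsilon)-4\le3500w$. Since $w\ge1$, we get $1+I(\pi,\epsilon)\le1753w$. Together with (4.10), this proves (4.3). ∎

We now return to the costs. A pair $(\delta^*,\kappa^*)$ is a pure Nash equilibrium if neither player can raise its utility (2.1) or (2.2) by deviating alone. An attack is an *$\eta$-best response* to $\sigma$ if it maximizes $u_A(\sigma,\cdot)$ to within $\eta\ge0$.

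**Proposition 4.1.** *(a) For every $\Pi'>\Pi$, there is a mixed strategy $\sigma$ with the following property. For all costs, every pure equilibrium $(\delta^*,\kappa^*)$, and every $\eta$-best response $\kappa$ to $\sigma$,*

$$u_D(\sigma,\kappa)\ge\frac{u_D(\delta^*,\kappa^*)-2\eta}{4\Pi'}.$$

*(b) For every $0<\Pi'<\Pi$ and every mixed strategy $\sigma$, there are costs, convex and Lipschitz in the natural parameter, with a pure equilibrium $(\delta^*,\kappa^*)$ such that every $\eta$-best response $\kappa$ to $\sigma$ satisfies*

$$u_D(\sigma,\kappa)\le u_D(\delta^*,\kappa^*)/\Pi'+\eta.$$

*Proof.* Write $c(\kappa)=c_0(p)+c_1(q)$.

(a) Take a strategy with utility at least $J/\Pi'$. Double all its stopping times without changing its decisions. The resulting $\sigma$ satisfies $J/(2\Pi')\le u_D(\sigma,\cdot)\le J/2$. The best-response property and the equilibrium property give, respectively,

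$$c(\kappa)\le c(\kappa^*)+J(\kappa^*)/2+\eta,\qquad c(\kappa^*)+J(\kappa^*)\le c(\kappa)+J(\kappa).$$

Adding them yields $J(\kappa)\ge J(\kappa^*)/2-\eta$, which proves (a).

(b) Choose $\kappa^*$, with parameters $\theta_0^*,\theta_1^*$, such that $u_D(\sigma,\kappa^*)\le J(\kappa^*)/\Pi'$. The function equal to $K_i(\kappa^*)$ at $\kappa^*$ and zero elsewhere is a minorant of $K_i$. Enlarge these two minorants to regular ones and apply Lemma 4.1(a). For some finite $L$, we obtain a pure strategy with

$$u_D(\delta^*,\kappa)\ge J(\kappa^*)-L\|\theta_0-\theta_0^*\|-L\|\theta_1-\theta_1^*\|.$$

With costs $c_i=L\|\theta_i-\theta_i^*\|$, the pair $(\delta^*,\kappa^*)$ is an equilibrium. Since $c(\kappa^*)=0$, any $\eta$-best response to $\sigma$ satisfies $u_D(\sigma,\kappa)\le u_D(\sigma,\kappa^*)+\eta$. ∎

## 5. EXAMPLES

In a *Gaussian mean attack*, the observations have law $\mathcal N(\theta,I)$. Then $\Lambda=1$ and, by (4.10), $\Pi=\chi(D)$ for every $\gamma$. Rescaling the sets and the noise level together changes none of the quantities in Theorem 4.1, so we may take $S_i=\Theta_i$.

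### 5.1. Mean Attack with Nuisance Coordinates

Suppose that the hypotheses differ by $\epsilon$ in one coordinate, and that the adversary controls the other $k$ coordinates within a compact set $\Omega$:

$$\Theta_0=\Omega\times\{0\},\qquad\Theta_1=\Omega\times\{\epsilon\}.$$

**Corollary 5.1.** *(a) Let $\Omega=\{x:(x_1^2,\ldots,x_k^2)\in\mathcal C\}$, where $\mathcal C\subset[0,\infty)^k$ is nonempty, compact, convex, and closed under decreasing coordinates. Then, for all $\epsilon>0$,*

$$\Pi\asymp1+\operatorname{Cap}(\Omega,\epsilon)\asymp1+\max_{x\in\Omega}\sum_{i=1}^k\log(1+x_i^2/\epsilon^2).$$

*(b) If $\Omega$ is any convex body, then $\Pi\asymp k\log(1/\epsilon)$ for all $\epsilon$ below a threshold depending on $\Omega$.*

The sets in (a) are the quadratically convex sets of Donoho, Liu, and MacGibbon (1990). They include ellipsoids and boxes.

*Proof.* (a) If $\xi$ takes values in $\Omega$, then $(\mathbf E\xi_i^2)_i\in\mathcal C$. By (3.1), both $\operatorname{Cap}(\Omega,\epsilon)$ and $\operatorname{Cap}(S,\epsilon)$ are at most one plus the displayed maximum. For every $x\in\Omega$, the box $\prod_i[-|x_i|,|x_i|]$ lies in $\Omega$. Apply (3.2) and (4.3) to the uniform law on this box, placed in $\Theta_0$.

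(b) The set $\Omega$ contains a cube and is contained in another. Apply the same estimates to these two cubes. ∎

### 5.2. A Finite Menu of Attacks

**Corollary 5.2.** *Under (4.1), if $\mathcal P$ and $\mathcal Q$ each have at most $n\ge2$ members, then $\Pi\le C\Lambda\log n$ for a universal $C$. Among Gaussian mean attacks with at most $n$ members in each class, the largest value of $\Pi$ is of order $\log n$. This order already occurs in the plane.*

*Proof.* The capacity is at most $\log(2n)$. For the lower bound, take $\Theta_i=\{1,\ldots,n\}\times\{i\}$. Apply (4.3) and (3.2), with $\epsilon=1$, to the uniform law on $[1,n]\times\{1/2\}$. ∎

Some dependence on $\Lambda$ is necessary. On the letters $0,\ldots,n$, let $p_i$ put mass $1/2$ on $i$, mass $1/(2n^2)$ on every other nonzero letter, and the rest on 0. Let $q_j$ put mass $e^{-L}$ on $j$ and be uniform elsewhere. As $L\to\infty$, we have $K_0(p_i,q_j)/L\to p_i(j)$, while $K_1$ stays bounded.

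For any minorant of $K_0$, the product of two diagonal entries equals the product of two off-diagonal entries. So at most one diagonal entry exceeds $(1+o(1))L/(2n^2)$. Summing Lemma 4.1(b) over the diagonal shows that $\Pi\ge n/2$ for large $L$.

### 5.3. Mean Attack with Bounded Energy

Suppose that the adversary may move each of two nominal Gaussian means by at most $R$. Then $\Theta_0$ and $\Theta_1$ are balls of radius $R$ in $\mathbb R^k$. Let $\epsilon>0$ be the gap between them.

**Corollary 5.3.** *For $k\ge2$,*

$$\Pi\asymp1+k\log\Big(1+\frac{R}{k\epsilon}\Big).$$

*For $k\ge3$,*

$$\Pi_{\rm pure}=\frac{(2R+\epsilon)^2}{\epsilon(4R+\epsilon)}.$$

Appendix A.1 gives the proof. In a fixed dimension $k\ge3$, every pure strategy loses a factor of order at least $R/\epsilon$ as the gap closes, whereas a lottery loses only order $\log(R/\epsilon)$. When $k\ge R/\epsilon$, mixing gains at most a constant factor.

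### 5.4. Attack on a Single Parameter

**Corollary 5.4.** *In a one-parameter exponential family with $\max\Theta_0<\min\Theta_1$, we have $\Pi\le3$. For a Gaussian mean, $\Pi\le5/2$. For two intervals of Gaussian means with length $2R$ and gap $\epsilon$, we have $\Pi\to5/2$ as $R/\epsilon\to\infty$.*

Appendix A.2 gives the proof. This corollary covers the Gaussian mean, Gaussian variance, and Bernoulli attacks of Cao, Zhang, and Zou (2022). In each of them, one lottery over three tests earns at least a third of the best-response utility against every attack. No cost function and no fixed point is needed. Corollary 5.3 shows that no constant bound survives in two dimensions.

## 6. CONCLUSION

We have bounded the value of knowing the adversary's costs in sequential testing. That value is a small constant for ordered one-parameter classes. For Gaussian mean attacks, it is at most logarithmic in the number of attacks, and it has the order of one plus a channel capacity when the nuisance set is quadratically convex.

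Several questions remain. The two bounds of Theorem 4.1 need not coincide for arbitrary classes, and we do not have an explicit two-sided formula for all of them. The universal constants are large, and the tests of Lemma 4.1 need not be cheap to compute. Our guarantees concern expected utility over the defender's lottery, in the limit of vanishing errors, against a memoryless adversary. Fixed error levels, adversaries with memory, and partial knowledge of the costs are natural next steps.

## APPENDIX

### A.1. Proof of Corollary 5.3

Center the balls at $\mp(R+\epsilon/2)e$, where $e$ is the first coordinate vector.

*Lower bound on $\Pi$.* Every point of the disc of radius $\sqrt{R\epsilon}$ around the origin in $e^\perp$ is within $\epsilon$ of both balls. This disc contains a $(k-1)$-dimensional cube of half-width $\sqrt{R\epsilon/k}$. By (4.3) and (3.2), $\Pi$ is at least a universal multiple of $1+(k-1)\log(1+R/(k\epsilon))$.

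*A change of variables.* Put $\lambda^2=R\epsilon+\epsilon^2/4$ with $\lambda>0$, and consider the inversion

$$\iota(x)=e+2\lambda\frac{x-\lambda e}{\|x-\lambda e\|^2}.$$

Direct calculation gives

$$1-\|\iota(x)\|^2=\frac{-4\lambda x_1}{\|x-\lambda e\|^2},\qquad\|\iota(x)-\iota(z)\|^2=\frac{4\lambda^2\|x-z\|^2}{\|x-\lambda e\|^2\|z-\lambda e\|^2}.\tag{A.1}$$

A point $x$ lies in $\Theta_0$ exactly when $\|x-\lambda e\|^2\le-(2R+\epsilon+2\lambda)x_1$. Thus $\iota$ maps $\Theta_0$ onto the centered ball of radius $\rho$, where

$$\eta:=1-\rho^2=\frac{4\lambda}{2R+\epsilon+2\lambda},\qquad\frac{\rho^2}{\eta^2}=\frac{R^2}{\epsilon(4R+\epsilon)}\le\frac R{4\epsilon}.\tag{A.2}$$

For $y\in\Theta_1$, let $z\in\Theta_0$ be its reflection in $e^\perp$. Then $\|x-y\|^2=\|x-z\|^2+4x_1z_1$. Put $u=\iota(x)$ and $v=\iota(z)$. By (A.1), $D(x,y)$ equals a positive product of a function of $x$ and a function of $y$ times

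$$K'(u,v)=\|u-v\|^2+(1-\|u\|^2)(1-\|v\|^2),\qquad\|u\|,\|v\|\le\rho.$$

Hence $\Pi=\chi(K')$ by (K2).

*Upper bound on $\Pi$.* Let $K''(u,v)=\|u-v\|^2+\eta^2\le K'(u,v)$. A cover of $K''$, together with the minorant $(1-\|u\|^2)(1-\|v\|^2)$, covers $K'$. So $\chi(K')\le1+\chi(K'')$. The kernel $K''$ is that of Section 5.1 for a ball of radius $\rho$ and gap $\eta$. By Corollary 5.1,

$$\chi(K'')\asymp1+k\log\big(1+\rho^2/(k\eta^2)\big).$$

Now (A.2) gives the required upper bound.

*Pure strategies.* We have

$$\eta^2\le K'(u,v)=1-2\langle u,v\rangle+\|u\|^2\|v\|^2\le(1+\rho^2)^2=\eta^2+4\rho^2.$$

Using the constant minorant $\eta^2$ in Lemma 4.1(a) gives $\Pi_{\rm pure}\le1+4\rho^2/\eta^2$.

Conversely, Lemma 4.1(b) shows that every pure strategy satisfies

$$\frac{u_D}{J}\le\frac{\gamma a_0(u)b_0(v)+a_1(u)b_1(v)}{(1+\gamma)K'(u,v)}$$

for two minorants of $K'$ with continuous factors. If $k\ge3$, the Borsuk-Ulam theorem gives a point $v$ with $\|v\|=\rho$ and $a_i(-v)=a_i(v)$ for both $i$. Then

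$$a_i(-v)b_i(v)=a_i(v)b_i(v)\le K'(v,v)=\eta^2,$$

whereas $K'(-v,v)=\eta^2+4\rho^2$. Therefore $\Pi_{\rm pure}=1+4\rho^2/\eta^2$. By (A.2), this is the stated value. ∎

### A.2. Proof of Corollary 5.4

Choose $\bar\theta$ between $\Theta_0$ and $\Theta_1$. For $\theta_0\in\Theta_0$ and $\theta_1\in\Theta_1$,

$$KL(p_{\theta_0}\|p_{\theta_1})=KL(p_{\theta_0}\|p_{\bar\theta})+KL(p_{\bar\theta}\|p_{\theta_1})+\{\psi'(\bar\theta)-\psi'(\theta_0)\}(\theta_1-\bar\theta).$$

The three terms are nonnegative products, so each is a minorant of $K_0$. Exchanging $\theta_0$ and $\theta_1$ decomposes $K_1$ in the same way. Pair the terms, apply Lemma 4.1(a), and choose one of the three strategies uniformly at random. The utility is at least $J/3$.

For a Gaussian mean, put $x=\bar\theta-\theta_0$ and $y=\theta_1-\bar\theta$. Then

$$D=(x+y)^2=x^2+y^2+\tfrac12(4xy).$$

Each of $x^2$, $y^2$, and $4xy$ is a minorant, so $\Pi=\chi(D)\le5/2$.

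For sharpness, take $\bar\theta$ in the middle of the gap, so that $x,y\in[\epsilon/2,2R+\epsilon/2]$. Fix $n$. As $R/\epsilon\to\infty$, choose points $x_0<\cdots<x_{n+1}$ in this interval whose consecutive ratios tend to infinity. For a minorant $ab$, put

$$e(i,j)=\frac{a(x_i)b(x_j)}{(x_i+x_j)^2}\in[0,1].$$

Write $e_+=e(n+1,0)$, $e_-=e(0,n+1)$, and $e_i=e(i,i)$. All $o(1)$ terms below are uniform over minorants.

Exchanging the two $b$ factors in $e_+e_-$ gives $e_+e_-\le16x_0^2/x_{n+1}^2=o(1)$.

Next, for $A\subset\{1,\ldots,n\}$, consider the product

$$a(x_{n+1})b(x_0)\prod_{i\in A}a(x_i)b(x_i).$$

Pair each $a$ factor with the $b$ factor at the next smaller index in $A\cup\{0\}$. This bounds the product by $(1+o(1))x_{n+1}^2\prod_{i\in A}x_i^2$. Hence, for large $R/\epsilon$,

$$e_+\prod_{i\in A}(4e_i)\le2.\tag{A.3}$$

The same holds with $e_-$ in place of $e_+$.

Suppose that $\max(e_+,e_-)\ge1/n$. Then $\min(e_+,e_-)=o(1)$, and (A.3) gives $\sum_{i=1}^n(\log4e_i)_+\le\log(2n)$. Since $z\le\frac14+(\log4z)_+$ on $[0,1]$, it follows that

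$$\frac3{10}(e_++e_-)+\frac2{5n}\sum_{i=1}^ne_i\le\frac25+\frac{\log(2n)}n+o(1).\tag{A.4}$$

If instead $\max(e_+,e_-)<1/n$, then (A.4) holds directly.

The coefficients on the left of (A.4) sum to one. So in any cover of $D$, the weighted sum of these left sides is at least one. Letting $R/\epsilon\to\infty$ and then $n\to\infty$ gives $\liminf\chi(D)\ge5/2$. ∎

## REFERENCES

Agrawal, S., A. Ram, and A. Ramdas. 2025. "On Stopping Times of Power-One Sequential Tests: Tight Lower and Upper Bounds." arXiv:2504.19952.

Birgé, L., and P. Massart. 1998. "Minimum Contrast Estimators on Sieves: Exponential Bounds and Rates of Convergence." *Bernoulli* 4 (3):329–75.

Cao, S., R. Zhang, and S. Zou. 2022. "Adversarially Robust Sequential Hypothesis Testing." *Sequential Analysis* 41 (1):81–103.

Chang, A., A. Naor, and K. Ren. 2024. "Random Zero Sets with Local Growth Guarantees." arXiv:2410.21931.

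Cover, T. M., and J. A. Thomas. 2006. *Elements of Information Theory*. 2nd ed. Hoboken, NJ: Wiley.

Degenne, R., and G. Serré. 2026. "The Optimal Rates of Sequential Testing and Bandit Identification." arXiv:2612.05673.

Donoho, D. L., R. C. Liu, and B. MacGibbon. 1990. "Minimax Risk over Hyperrectangles, and Implications." *The Annals of Statistics* 18 (3):1416–37.

El Alaoui, A., and A. Montanari. 2022. "An Information-Theoretic View of Stochastic Localization." *IEEE Transactions on Information Theory* 68 (11):7423–6.

Eldan, R. 2013. "Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme." *Geometric and Functional Analysis* 23 (2):532–69.

Fauß, M., A. M. Zoubir, and H. V. Poor. 2020. "Minimax Optimal Sequential Hypothesis Tests for Markov Processes." *The Annals of Statistics* 48 (5):2599–621.

Feder, M., and N. Merhav. 2002. "Universal Composite Hypothesis Testing: A Competitive Minimax Approach." *IEEE Transactions on Information Theory* 48 (6):1504–17.

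Guo, D., S. Shamai, and S. Verdú. 2005. "Mutual Information and Minimum Mean-Square Error in Gaussian Channels." *IEEE Transactions on Information Theory* 51 (4):1261–82.

Huber, P. J. 1965. "A Robust Version of the Probability Ratio Test." *The Annals of Mathematical Statistics* 36 (6):1753–8.

Karchmer, M., E. Kushilevitz, and N. Nisan. 1995. "Fractional Covers and Communication Complexity." *SIAM Journal on Discrete Mathematics* 8 (1):76–92.

Krauthgamer, R., J. R. Lee, M. Mendel, and A. Naor. 2005. "Measured Descent: A New Embedding Method for Finite Metrics." *Geometric and Functional Analysis* 15 (4):839–58.

Levitan, E., and N. Merhav. 2002. "A Competitive Neyman-Pearson Approach to Universal Hypothesis Testing with Applications." *IEEE Transactions on Information Theory* 48 (8):2215–29.

Li, C.-F., and I.-H. Wang. 2024. "A Unified Study on Sequentiality in Universal Classification with Empirically Observed Statistics." arXiv:2401.16213.

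Maurey, B. 1991. "Some Deviation Inequalities." *Geometric and Functional Analysis* 1 (2):188–97.

Modak, E., M. Bakshi, B. K. Dey, and V. M. Prabhakaran. 2025. "Sequential Adversarial Hypothesis Testing." arXiv:2511.10181.

Pan, J., Y. Li, and V. Y. F. Tan. 2022. "Asymptotic Nash Equilibrium for the M-ary Sequential Adversarial Hypothesis Testing Game." arXiv:2206.09620.

Quang, P. X. 1985. "Robust Sequential Testing." *The Annals of Statistics* 13 (2):638–49.

Robbins, H. 1970. "Statistical Methods Related to the Law of the Iterated Logarithm." *The Annals of Mathematical Statistics* 41 (5):1397–409.

Saha, A., and A. Ramdas. 2026. "Beyond Least-Favorable Distribution Pairs: Asymptotically Instance-Optimal Robust Hypothesis Testing." arXiv:2611.02130.

Wald, A. 1945. "Sequential Tests of Statistical Hypotheses." *The Annals of Mathematical Statistics* 16 (2):117–86.

Yang, Y., and A. Barron. 1999. "Information-Theoretic Determination of Minimax Rates of Convergence." *The Annals of Statistics* 27 (5):1564–99.

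Zhang, R., and S. Zou. 2020. "A Game-Theoretic Approach to Sequential Detection in Adversarial Environments." In *Proceedings of the IEEE International Symposium on Information Theory*, 1153–8.
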